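# Aggregating locally sub-Gaussian estimators in distributed data: a sharp threshold and the exact loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under asymmetric errors with only a finite variance, the known rate for the averaged adaptive Huber intercept is that of a single site. We ask whether different local estimators, or a different way of combining them, can remove this loss. Each of $M$ sites holds $n$ observations and reports a translation-equivariant estimate whose confidence radius at level $\delta$ is at most $A$ times the optimal one. The center may combine the reports arbitrarily. We determine the exact exponent of the resulting minimax loss. For $M\ge\delta^{-1/2}$ there is a phase transition at $A=(1+\sqrt2)/2$. Below this value, every procedure loses a power of $1/\delta$ in effective sample size. Above it, the minimax error has exact order $\{\log(1/\delta)\}^{1/4}/\sqrt{nM}$. The best possible rate for plain averaging is also obtained, and the results are applied to the intercept in sparse regression.

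*Key words and phrases:* Adaptive Huber regression; equivariance; heavy tails; meta-analysis; minimax rates; phase transition.

## 1. Introduction

The simplest way to analyze data held at many sites is to collect one estimate from each and combine them. This is the basis of divide-and-conquer methods (Lee et al., 2017; Battey et al., 2018; Minsker, 2019) and of meta-analysis. With heavy-tailed errors, each site will want its own estimate to be reliable. Catoni (2012) showed that a mean can be estimated within $\{1+o(1)\}\sigma\sqrt{2\log(1/\delta)/n}$, with probability $1-\delta$, under a variance bound alone, and that this radius is optimal. See also Devroye et al. (2016), Lee and Valiant (2022) and van Parys and Zwart (2026). Adaptive Huber regression gives guarantees of the same type in linear models (Sun et al., 2020).

These estimators obtain their light tails by accepting a bias, which averaging does not reduce. Luo et al. (2022) pointed this out and turned to a multi-round method with two robustification parameters. Ma et al. (Theorem 1 and Remark 1) studied the average of debiased local Huber estimators with $p$ covariates and $N=nM$ observations. Their bound for the slopes has the pooled leading term $\sqrt{\log p/N}$. For the intercept it is $\sqrt{\log p/n}$, unless a third moment is assumed. These findings concern particular procedures, so they leave open whether local robustness itself obstructs aggregation.

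The closest impossibility results that we know address other constraints. Kamath et al. (2023) proved that privacy forces an accurate mean estimator to be biased. Szabó et al. (2023) quantified the loss from combining real-valued test statistics in a multivariate normal model.

In this paper, we optimize over all equivariant local estimators with a prescribed confidence radius and over all combination rules. There are three main results.

**(i)** When $M$ is a power of $1/\delta$ smaller than the first, the best rate for averaging is $1/\sqrt{n\log(1/\delta)}$, whatever the local estimators.

**(ii)** For arbitrary rules, we find the exact exponent of the loss. It vanishes precisely when the local radius reaches an explicit multiple of Catoni's radius.

**(iii)** Beyond this threshold the effective sample size has exact order $N/\sqrt{\log(1/\delta)}$. No fixed sub-Gaussian constant allows the rate $N^{-1/2}$.

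Sections 2 and 3 treat averaging and arbitrary rules, respectively. Section 4 applies the results to regression, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Aggregation via averaging

Write $L=\log(1/\delta)$, $\rho=\sqrt{2L}$, $z_+=\max(z,0)$ and $z_-=(-z)_+$. The symbols $\lesssim$ and $\asymp$ denote comparison up to constants. Let $\mathcal P$ be the class of laws on $\mathbb R$ with variance at most $\sigma^2$, and let $\mu$ be the mean of $P\in\mathcal P$.

### 2.1 Locally valid reports

Site $k$ computes a real-valued *report* $T_k$ from its $n$ observations and independent private randomness. Different sites may use different rules. A report is called **$A$-valid** if adding a constant to all observations adds that constant to the report, and

$$\sup_{P\in\mathcal P}P\big(|T_k-\mu|>A\sigma\sqrt{2L/n}\big)\le\delta. \tag{2.1}$$

Catoni's radius corresponds to $A=1+o(1)$. Define $V_A$ as the infimum of all $V$ for which some $A$-valid reports and some measurable rule $F$ satisfy

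$$\sup_{P\in\mathcal P}P\big(|F(T_1,\dots,T_M)-\mu|>\sigma\sqrt{V/N}\big)\le 1/4 .$$

Thus $N/V_A$ is the best attainable effective sample size. Define $V_A^{\rm ave}$ in the same way with $F$ restricted to the arithmetic mean.

### 2.2 Theoretical results

Limits are taken as $n\to\infty$ under the following conditions.

(C1) The $N$ observations are i.i.d. from some $P\in\mathcal P$, and $\sigma$ is known.

(C2) $A>1$ is fixed, $L\to\infty$, $L=o(n)$, and $(\log M)/L\to\gamma\in(0,\infty]$.

With $\delta=1/p$, a finite $\gamma$ falls within the regime $\log M=O(\log p)$ of Ma et al.

**Theorem 1.** *Under (C1)–(C2), if $\gamma<1$, then $V_A^{\rm ave}\asymp M/L$. The lower bound does not require equivariance.*

**Remark 1.** The optimal error of averaging is therefore $\sigma/\sqrt{nL}$. This improves the Huber rate $\sigma\sqrt{L/n}$ by a factor $L$, but it does not decrease with $M$.

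## 3. Aggregation via arbitrary rules

### 3.1 Encoding rare observations

In units of $\sigma/\sqrt n$, an observation that moves the local sample mean by $e^{bL/2}$ can occur at a fraction $e^{-bL}$ of the sites. The center needs to know this fraction, although (2.1) prevents the sites from passing on such observations at face value.

Put

$$a=2A-1,\qquad u(b)=a-\sqrt{1-b}.$$

A site can place its usual report $(A-1)\rho$ below the mean. On an event of probability $e^{-bL}$, it can then raise the report by about $u(b)\rho$ without violating (2.1). The center has to count these shifts against a noise distribution that it does not know.

Our procedure uses three kinds of sites for each magnitude. The first kind never shifts, the second shifts on observing that magnitude, and the third shifts at random with a known probability. A ratio of contrasts between the three groups cancels the unknown noise distribution exactly.

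The difficulty of the counting problem is described by

$$h(b)=\min_{y\ge0}\max\{y^2,\;b+2y^2-(u+y)^2\}=\begin{cases}b-2u^2,&u^2\le b/3,\\ (b-u^2)^2/(4u^2),&b/3\le u^2\le b,\\ 0,&u^2\ge b,\end{cases}\tag{3.1}$$

where $u=u(b)$. As a function of $(b,u)$, this is the exponent behind the detection boundary for sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). In our problem the sites design the mixture, and the noise need not be normal.

### 3.2 Theoretical results

Let $\gamma_0=\min(\gamma,1/2)$ and

$$\kappa(A,\gamma)=\max_{0\le b\le1}\min\{\gamma-b,\,h(b)\},\qquad A^*(\gamma)=\frac{1+\sqrt{\gamma_0}+\sqrt{1-\gamma_0}}2 .$$

**Theorem 2.** *Under (C1)–(C2),*

$$V_A=\delta^{-\kappa(A,\gamma)+o(1)},$$

*and $\kappa(A,\gamma)>0$ if and only if $A<A^*(\gamma)$. For $\gamma\ge1$,*

$$\kappa(A,\gamma)=\begin{cases}1-2a^2/3,&1<a^2\le9/7,\\ \big(a-\sqrt{2a^2-2}\big)^2,&9/7\le a^2\le2,\\ 0,&a^2\ge2.\end{cases}\tag{3.2}$$

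**Theorem 3.** *Under (C1)–(C2), $V_A\gtrsim\sqrt L$ for every $A$. If $A>A^*(\gamma)$, then $V_A\asymp\sqrt L$.*

**Remark 2.** For $\gamma\ge1/2$ the threshold is $(1+\sqrt2)/2\approx1.207$. A polynomial loss can thus be avoided exactly when the sites accept confidence intervals at least about 21% longer than optimal. For $\gamma\ge1$ the exponent tends to $1/3$ as $A\downarrow1$. Nearly optimal local estimators therefore retain only about $\delta^{1/3}N$ observations, however they are combined.

**Remark 3.** These are limits on combining estimates, and they disappear if a site may also send its sample mean. Equivariance prevents a site from hiding that second number in the trailing digits of its report. No regularity is imposed on $F$.

## 4. Application to sparse regression

Consider i.i.d. observations from

$$y_i=\beta_1^*+\boldsymbol x_{i,-1}^\top\boldsymbol\beta_{-1}^*+\xi_i,$$

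where $\xi_i$ is independent of the covariates and has mean zero and variance at most $\sigma^2$. Define validity, $V_A$ and $V_A^{\rm ave}$ for the intercept $\beta_1^*$ as before. Equivariance now refers to shifts of the responses, and the suprema also run over the admissible slopes. A debiased penalized Huber estimator is equivariant when its intercept is left unpenalized.

(C3) $\gamma<\infty$ and $E\boldsymbol x_{i,-1}=0$. For each fixed $\epsilon>0$ there is a shift-invariant estimator $\tilde{\boldsymbol\beta}_{-1}$, based on $\lceil\epsilon n\rceil$ observations, such that, uniformly for large $n$,
$$P\big\{(\tilde{\boldsymbol\beta}_{-1}-\boldsymbol\beta^*_{-1})^\top\mathrm{cov}(\boldsymbol x_{i,-1})(\tilde{\boldsymbol\beta}_{-1}-\boldsymbol\beta^*_{-1})>\epsilon\sigma^2\big\}\le\delta^{\gamma+2}.$$

The last requirement asks only for local consistency with high probability. For $\delta=1/p$, it is the kind of guarantee given by penalized adaptive Huber regression when $\|\boldsymbol\beta^*\|_0\log p=o(n)$ (Sun et al., 2020).

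**Corollary 1.** *Under (C2), the lower bounds in Theorems 1–3 hold for the intercept under every design, even if the slopes are known. If (C3) also holds and $\sigma$ is known, so do the upper bounds.*

Take $\delta=1/p$. If $A<A^*(\gamma)$, no aggregation of $A$-valid intercepts attains the rate $\sqrt{\log p/N}$. If $A>A^*(\gamma)$, one round attains the faster rate $(\log p)^{1/4}/\sqrt N$ with two moments only.

## 5. Conclusion

The slow aggregated intercept reflects a conflict between local confidence and global accuracy that affects all equivariant estimators. We have located the threshold at which the conflict ceases to be polynomial and found the loss on both sides. At $A=A^*(\gamma)$ our results give only $\sqrt L\lesssim V_A\le\delta^{-o(1)}$. The constructions use a known variance bound and are designed to establish attainability. Practical versions, and upper bounds for uncentered designs, remain to be developed.

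## Supplementary Material

Rescale so that $\sigma^2=n$. The radius in (2.1) becomes $A\rho$, and the target error becomes $\sqrt{V/M}$. All bounds hold for large $n$, uniformly over $\mathcal P$. Constants $c,C$ may depend on $A$, $\gamma$ and the small fixed numbers $\epsilon,\eta$ used below. The constant in $O(\epsilon)$ depends only on $A$ and $\gamma$.

### S1. Lower bounds

We use the laws

$$X_i=Z_i+n\sum_jt_jN_{ij},\qquad Z_i\sim N(0,nv_0),\quad N_{ij}\sim\text{Poisson}(\lambda_j/n),$$

with all variables independent. The mean is $\sum_j\lambda_jt_j$, and the law belongs to $\mathcal P$ if $v_0+\sum_j\lambda_jt_j^2\le1$. The mean will always lie in $[0,1]$, so valid reports satisfy $P(|T|>r)\le\delta$ with $r=A\rho+1$.

Let $K_j=\sum_{i\le n}N_{ij}$. Since $\bar Z$ is independent of $(Z_i-\bar Z)_i$, equivariance gives

$$T=G+W,\qquad G=\bar Z\sim N(0,v_0)\text{ independent of }(W,(K_j)_j). \tag{S.1}$$

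**Lemma 1.** *Let one rate $\lambda$, with jump size $t$ and count $K^{(k)}$ at site $k$, vary over an interval of length $\Delta$. Suppose that throughout this interval*
$$I:=\lambda^{-2}\sum_kE\{E(K^{(k)}\mid T_k)^2\}\le1/(2\Delta^2).$$
*Then no rule based on these reports attains $V<M\Delta^2t^2/4$.*

*Proof.* For an event $\mathcal A$ determined by the reports,
$$\frac{d}{d\lambda}P(\mathcal A)=\mathrm{cov}\Big\{1_{\mathcal A},\ \lambda^{-1}\sum_kE(K^{(k)}\mid T_k)\Big\}.$$
By independence of the sites, this is at most $\sqrt I/2$ in absolute value. The two endpoint laws of the reports are therefore at total variation distance less than $1/2$, while the means differ by $\Delta t$. ∎

**Lower bound in Theorem 1.** Compare the point mass at zero with the law having $v_0=0$, $t=4r$ and $\lambda=t^{-2}$. Since $M\delta\to0$, truncating the reports to $[-r,r]$ changes none of them with probability tending to one.

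The two local samples can be coupled to agree with probability at least $1-\lambda$. The expected truncated reports thus differ by at most $2r\lambda=1/(2t)$, whereas the means differ by $1/t$. Under one of the two laws, the truncated average has bias at least $1/(16r)$. Its standard deviation is at most $r/\sqrt M=o(1/r)$. ∎

**Lower bound in Theorem 2.** Fix $b\in(0,1)$, and put $w=\sqrt{1-b}$, $u=a-w$ and $\lambda_0=e^{-bL}$. Take $v_0=1-1/L$, one jump size $t=(L\lambda_0)^{-1/2}$, and $\lambda\in[\lambda_0/2,\lambda_0]$. Let $\phi$ be the density of $G$, $f$ the density of $T$, and $q$ the subdensity of $T$ on $\{K\ge1\}$. For $|z|\le r$ write
$$\zeta=|z|/\rho+A-1,\qquad y=(\zeta-u)_+ .$$

Since $P(G>\rho-1)\ge2\delta$, validity and (S.1) give $P\{|W|\le(A-1)\rho+2\}\ge1/2$. Hence

$$f(z)\ge e^{-\zeta^2L-o(L)}\ge e^{-(u+y)^2L-o(L)}. \tag{S.2}$$

We next claim that, uniformly in $\alpha\in\mathbb R$,

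$$\phi(z-\alpha)\le e^{-y^2L+o(L)}\{1+e^{w^2L}P(|G+\alpha|>r)\}. \tag{S.3}$$

By symmetry assume $z\ge0$. Put $\alpha_0=r-w\rho$, so that $y\rho=(z-\alpha_0+1)_+$. The claim is immediate if $z\le\alpha_0$ or $\alpha\le\alpha_0$. Otherwise, for $\alpha\le r$, the ratio $\phi(z-\alpha)/\phi(r-\alpha)$ decreases in $\alpha$ and is at most $\phi(z-\alpha_0)/\phi(w\rho)$. Mills' inequality gives $\phi(r-\alpha)\le C\rho P(G+\alpha>r)$, which proves (S.3) in this case. For $\alpha>r$, the left side of (S.3) decreases in $\alpha$ and the right side increases.

Integrate (S.3) against $P(K\ge1,W\in d\alpha)$. Since $e^{w^2L}\delta=\lambda_0$, we get $q(z)\le e^{-(b+y^2)L+o(L)}$. Together with (S.2) and (3.1), this gives
$$\min(q,q^2/f)\le e^{-\{b+h(b)\}L+o(L)}\quad\text{on }[-r,r].$$

Now $K=1\{K\ge1\}+(K-1)_+$ and $E(K-1)_+^2\le\lambda^2$, so

$$E\{E(K\mid T)^2\}\le2\int_{-r}^r\min(q,q^2/f)+2\delta+2\lambda_0^2\le e^{-\{b+h(b)\}L+o(L)}.$$

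The last step uses $h(b)\le\min(b,1-b)$, which follows by taking $y=0$ and $y=w$ in (3.1). Apply Lemma 1 with the largest permitted $\Delta\le\lambda_0/2$ to obtain
$$V_A\ge e^{-o(L)}\min\{Me^{-bL},e^{h(b)L}\}.$$
Maximizing over $b$ completes the proof. ∎

**Lower bound in Theorem 3.** Take $v_0=1/2$ and $t_i=2^i$ for $i_0\le i\le i_1$, where $i_0=\lceil\log_2L\rceil$ and $i_1=\lfloor\min(\gamma,1)L/3\rfloor$. Let $f_{ki}$ be the density of $T_k$ given that the site has exactly one jump and that it is of type $i$. This density does not depend on the rates, and $f_{ki}\le1$ by (S.1).

Put $s_{kj}=\sum_{i_0\le i\le j}2^{j-i}f_{ki}$. These numbers at least double with $j$, and $f_{kj}^2/s_{kj}\le\min(s_{kj},1/s_{kj})$. Thus $\sum_jf_{kj}^2/s_{kj}\le4$ pointwise, and some $j$ satisfies

$$\sum_k\int_{-r}^rf_{kj}^2/s_{kj}\le\frac{8rM}{i_1-i_0+1}\le\frac{CM}{\sqrt L}. \tag{S.4}$$

For this $j$, put $\lambda_0=4^{-j}/8$. Take $\lambda_i=2^{j-i}\lambda_0$ for $i_0\le i<j$, take $\lambda_j\in[\lambda_0,2\lambda_0]$, and use no larger jumps. Then $\sum\lambda_it_i^2\le3/8$ and $\sum\lambda_i\le L^{-2}$.

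Let $\mathcal A$ be the event that site $k$ has exactly one jump, of type $j$. Bounding the density of $T_k$ below by its one-jump part gives
$$E\{P(\mathcal A\mid T_k)^2;|T_k|\le r\}\le4\lambda_0\int_{-r}^rf_{kj}^2/s_{kj}.$$
The remainder $K_j-1_{\mathcal A}1\{|T_k|\le r\}$ has second moment at most $2\lambda_j\sum_i\lambda_i+\delta\le C\lambda_0/L^2$. By (S.4), $I\le C4^jM/\sqrt L$.

Apply Lemma 1 with $\Delta=c2^{-j}L^{1/4}M^{-1/2}$, which is at most $\lambda_0$ by the choice of $i_1$. This gives $V_A\gtrsim\sqrt L$. ∎

### S2. Auxiliary results for the upper bounds

By (3.1), $h(b)>0$ exactly when $a<\sqrt b+\sqrt{1-b}$. Hence $\kappa>0$ if and only if $A<A^*$.

**Lemma 2.** *If $1<A\le A^*(\gamma)$, there exist $b\in(0,1)$ and $y\in[0,1/2]$ such that $w=\sqrt{1-b}$ and $x=a-w+y$ satisfy*
$$0<x\le w,\qquad\max\{y^2,\ b+2y^2-x^2\}\le\kappa,$$
*and either* (I) $\gamma-b\le\kappa$ *or* (II) $x=w$.

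*Proof.* If $A=A^*$, take $b=\gamma_0$ and $y=0$. Otherwise $\kappa>0$. Since $h(0)=h(1)=0$, there is a smallest $b\in(0,1)$ with $h(b)=\kappa$, and it attains the maximum defining $\kappa$. Let $y=\min\{u,(b-u^2)/(2u)\}$, the minimizer in (3.1).

On both positive branches of (3.1), differentiation with $b=1-(a-u)^2$ gives
$$dh/du=2y(w-x)/u .$$
Minimality of $b$ implies $x\le w$, and hence $y\le x/2\le1/2$. If $\gamma-b>\kappa$, then $b$ is a local maximum of $h$, so $x=w$. ∎

For $\gamma\ge1$ we have $\kappa=\max h$, because $h(b)\le1-b$. Solving $x=w$ gives $u=a/3$ on the first branch and $u^2=(a^2-1)/2$ on the second. This proves (3.2).

The next inequality generates a family of Catoni-type influence functions. It is related by duality to the pointwise inequalities behind Pinsker-type bounds (Gilardoni, 2010). Log-quadratic envelopes with free coefficients also appear in van Parys and Zwart (2026).

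**Lemma 3.** *For $s<1/2$, the function $f_s(z)=1+z+(2-s)z^2/6$ is positive. If also $s\ne0$, then*
$$\{f_s(z)^s-1\}/s\ge z-(1-2s)z^2/6 .$$

*Proof.* The discriminant of $f_s$ is negative. The two sides of the inequality agree to first order at zero. The second derivative of the left side is
$$\tfrac13(1-2s)\{(1-s)f_s^{s-2}-(2-s)f_s^{s-1}\}.$$
As a function of $f_s>0$, the expression in braces has minimum $-1$, attained at $f_s=1$. ∎

Split each local sample into blocks 0, 1 and 2, of sizes $\lceil\epsilon n\rceil$, $n_1=n-2\lceil\epsilon n\rceil$ and $\lceil\epsilon n\rceil$, where $1/\epsilon\ge20$ is an integer. Let $\bar X_1,\bar X_2$ be the means of blocks 1 and 2, and put $v=(1+\epsilon)n/n_1\le1+5\epsilon$.

**Lemma 4.** *Let $0<x\le w\le1$, $y\ge0$ and $x'=(1-\epsilon)x$. Put $\mathcal W=\{3,x'\rho\}\cup\{j\epsilon\rho:1\le j\le2/\epsilon\}$. There are equivariant statistics $R,S$ and an event $\mathcal E$, all depending only on blocks 0 and 1, such that $P(\mathcal E^c)\le3\delta^2$, $E(R-\mu)^2\le C$, and*

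$$E\{e^{\pm\omega(R-\mu)};\mathcal E\}\le Ce^{v\omega^2/2}\qquad(\omega\in\mathcal W),\tag{S.5}$$
$$P(|R-\mu|>z\rho)\le Ce^{-(z^2-12\epsilon)L}\qquad(0\le z\le1.4),\tag{S.6}$$
$$E\{e^{w\rho(S-\mu)};\mathcal E\}\le CLe^{vw^2L},\tag{S.7}$$
$$E\min\{1,e^{x'\rho(S-\mu-y\rho)/2}\}\ge e^{-(y^2+2\epsilon)L-C\rho}.\tag{S.8}$$

*Proof.* Let $\tilde\mu$ be a median of means on block 0, with groups of size $4/\epsilon$. By the Chebyshev and Hoeffding inequalities, $(\tilde\mu-\mu)^2\le\epsilon n$ outside an event of probability $e^{-cn}\le\delta^2$. For $0<\omega\le2\rho$ and $s<1/2$, put $z_i=\omega(X_i-\tilde\mu)/n_1$ and

$$S_{\omega,s}=\tilde\mu+\frac1\omega\sum_{i\in\text{block }1}\log f_s(z_i)+\frac{(1+s)v\omega}6 .$$

Let $E'$ denote expectation conditional on a value of $\tilde\mu$ with $(\tilde\mu-\mu)^2\le\epsilon n$. Then $n_1E'z_i=\omega(\mu-\tilde\mu)$ and $n_1E'z_i^2\le v\omega^2$. The inequality $1+z\le e^z$ and Lemma 3 give

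$$E'e^{\omega(S_{\omega,s}-\mu)}\le e^{v\omega^2/2}\quad(s<1/2),\qquad E'e^{s\omega(S_{\omega,s}-\mu)}\le e^{vs^2\omega^2/2}\quad(s<0).\tag{S.9}$$

For $0\le s<1/2$, Lemma 3 gives $E'f_s(z_i)^s\ge1+\alpha$, where $n_1\alpha=s\omega(\mu-\tilde\mu)-s(1-2s)v\omega^2/6$. Since $L=o(n)$, we have $\alpha=o(1)$ and $n_1\alpha^2\le\epsilon\omega^2$. Using $\log(1+\alpha)\ge\alpha-\alpha^2$, we obtain

$$E'e^{s\omega(S_{\omega,s}-\mu)}\ge e^{s^2\omega^2/2-\epsilon\omega^2}.\tag{S.10}$$

*Construction of $R$.* Let
$$R'=\min_{\omega\in\mathcal W}\max_{\omega'\in\mathcal W}S_{\omega,-\omega'/\omega}.$$
By (S.9), $E'e^{\pm\omega(R'-\mu)}\le|\mathcal W|e^{v\omega^2/2}$ for each $\omega\in\mathcal W$. Let $R$ be the projection of $R'$ onto $[\bar X_1-1/\delta,\bar X_1+1/\delta]$, and set
$$\mathcal E=\{(\tilde\mu-\mu)^2\le\epsilon n,\ |\bar X_1-\mu|\le1/\delta\}.$$
Then $P(\mathcal E^c)\le3\delta^2$. On $\mathcal E$, $R$ lies between $R'$ and $\mu$, which gives (S.5). Markov's inequality with $\omega=j\epsilon\rho$ and $|j\epsilon-z|\le\epsilon$ gives (S.6). For the second moment, use (S.5) with $\omega=3$ on $\mathcal E$, and $|R-\mu|\le|\bar X_1-\mu|+1/\delta$ on $\mathcal E^c$.

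*Construction of $S$.* Put $\omega=w\rho$ and $s_1=x'/(2w)<1/2$. Let $S$ be the maximum of $S_{\omega,s}$ over the multiples $s$ of $1/L$ in $[0,s_1]$. Then (S.9) gives (S.7). Rounding $s$ down shows that $S\ge S_{\omega,s}-1$ for every $s\in[0,s_1]$.

Let $\Sigma_s=\omega(S_{\omega,s}-\mu-y\rho)$ and $\Phi(s,t)=\log E'e^{t\Sigma_s}$ on $[0,s_1]^2$. This function is continuous and convex in $t$. It is concave in $s$, because $f_s$ is affine in $s$ and $t\le1$. By (S.10), $\Phi(t,t)\ge-(y^2+2\epsilon)L$ for every $t$. The minimax theorem for continuous concave–convex functions on a compact rectangle (Sion, 1958) therefore provides an $s$ with
$$\min_t\Phi(s,t)\ge-(y^2+2\epsilon)L.$$

Let $t$ attain this minimum, and let $Q$ be the product law obtained by tilting with $e^{t\Sigma_s}$. Optimality of $t$ gives $t(E_Q\Sigma_s)_+=(s_1-t)(E_Q\Sigma_s)_-=0$. By Jensen's inequality,

$$E'\min\{1,e^{s_1\Sigma_s}\}=e^{\Phi(s,t)}E_Qe^{-t(\Sigma_s)_+-(s_1-t)(\Sigma_s)_-}\ge e^{\Phi(s,t)-\sqrt{\mathrm{var}_Q\Sigma_s}} .$$

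On $[0,s_1]^2$ we have $f_s^t\ge c$ and $f_s(z)^t\log^2f_s(z)\le Cz^2$. Hence $\mathrm{var}_Q\Sigma_s\le Cn_1E'z_i^2\le CL$, and (S.8) follows. ∎

In particular, (S.6) implies

$$P\{|R-\mu|>(1+7\epsilon)\rho\}=o(\delta).\tag{S.11}$$

### S3. Upper bounds

**Upper bound in Theorem 1.** Take $\eta=\min(A-1,1)/3$ and $\epsilon\le\eta^2/24$. Let $T$ be the projection of the local sample mean $\bar X$ onto $[R-2\eta\rho,R+2\eta\rho]$. It is valid by (S.11). It lies between $R$ and $\bar X$, so its variance is bounded.

On $\{|R-\mu|\le\eta\rho\}$,
$$|T-\bar X|\le(|\bar X-\mu|-\eta\rho)_+\le(\bar X-\mu)^2/(4\eta\rho).$$
The complement contributes at most $Ce^{-cL}$ to $E|T-\bar X|$, by (S.6) and the Cauchy–Schwarz inequality. The average thus has bias $O(1/\rho)$ and variance $O(1/M)$. ∎

**Upper bound in Theorem 2.** Since $V_A$ is nonincreasing in $A$, assume $A\le A^*$. Take $(b,w,x,y)$ from Lemma 2, and take $\epsilon$ small enough that $d=A-1-7\epsilon>0$. We use $O(L)$ disjoint groups of sites, each of size $M'\asymp M/L$. One further site reports $\theta=R$. We condition on $\theta$ and assume $|\theta-\mu|\le C$, which has probability at least $0.99$.

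*Step 1: decomposition of the mean.* Apply the construction of $R$, after rescaling, to block 2 alone. This gives an equivariant $B$ with $E(B-\mu)^2\le C$ and $P(|B-\mu|>C\rho)=o(\delta)$. The difference $D=\bar X_2-B$ is shift-invariant, is independent of $(R,S)$, and has $ED^2\le C$.

Put $\bar b=b$ in case (I) and $\bar b=1$ in case (II), choosing either if both hold. Let $\ell_*=\lceil(\bar b+\epsilon)L/2\rceil$. Define a randomized level $Y$ as follows. If $e^{\ell-1}<|D|\le e^\ell$ with $1\le\ell\le\ell_*$, set $Y=\mathrm{sgn}(D)\ell$ with probability $|D|e^{-\ell}$. In all other cases set $Y=0$.

For $0<|\ell|\le\ell_*$, write $\pi_\ell=P(Y=\ell)$ and $\lambda_\ell=e^{-2|\ell|}=e^{-b_\ell L}$. For a known constant $C_0\ge1$,

$$\sum_\ell\pi_\ell e^{2|\ell|}\le C_0,\qquad\Gamma:=\sum_\ell\mathrm{sgn}(\ell)e^{|\ell|}\pi_\ell=E(D;1<|D|\le e^{\ell_*}).\tag{S.12}$$

Let $B'=B+D1\{|D|\le1\}$, adding the term $D1\{|D|>e^{\ell_*}\}$ in case (II). In case (II), $\mu=EB'+\Gamma$. In case (I), $|\mu-EB'-\Gamma|\le Ce^{-\ell_*}\le C\sqrt{e^{\kappa L}/M}$.

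In both cases $E(B'-\mu)^2\le C$ and $P(|B'-\mu|>C\rho)=o(\delta)$. Hence $R$ and $R+c(B'-R)$ are valid reports for a small constant $c$. A linear combination of their two group averages estimates $EB'$ without bias and with variance $O(1/M')$. It remains to estimate $\Gamma$.

*Step 2: valid signals.* Put

$$u_\ell=a-\frac{1-b_\ell+w^2}{2w}-10\epsilon,\qquad T^0=R-d\rho,\qquad T^\ell=\max\{T^0,\ S+(u_\ell-d)\rho\}.$$

Consider a report that equals $T^\ell$ on a shift-invariant event, independent of $(R,S)$ and of probability at most $C_0\lambda_\ell$, and equals $T^0$ otherwise. By (S.11) and (S.7), its failure probability in (2.1) is at most
$$o(\delta)+C_0\lambda_\ell\{CLe^{-(1-b_\ell+w\epsilon)L}+3\delta^2\}=o(\delta).$$
So every such report is valid.

*Step 3: signal and noise.* Define
$$g_\ell(t)=\min\big[1,\exp\{x'\rho(t-\theta-(u_\ell-d+y)\rho)/2\}\big],$$
and set $q_1=Eg_\ell(T^\ell)$, $q_0=Eg_\ell(T^0)$ and $\nu=Eg_\ell(T^0)^2$. Note that $u_\ell+y=x+(b_\ell-b)/(2w)-10\epsilon$. By (S.8), and by (S.5) with $\omega=x'\rho$,

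$$q_1\ge e^{-(y^2+3\epsilon)L},\qquad\nu\le e^{-\{x^2+(b_\ell-b)x/w-O(\epsilon)\}L}+3\delta^2 .$$

In either case of Lemma 2,
$$b+2y^2-x^2+(b_\ell-b)(1-x/w)\le\kappa+O(\epsilon).$$
Also $y^2\le\kappa$ and $b_\ell+2y^2<2$. Therefore

$$\frac{\nu+\lambda_\ell q_1}{\lambda_\ell q_1^2}\le H:=e^{(\kappa+C_1\epsilon)L},\tag{S.13}$$

where $C_1$ does not depend on $\epsilon$.

*Step 4: calibration.* Each estimate $\hat\pi_\ell$ below is truncated to $[0,C_0\lambda_\ell]$.

If $\lambda_\ell H>1/4$, let $\hat\pi_\ell$ be the difference between the group averages of the valid reports $R+1\{Y=\ell\}$ and $R$. In this case $e^{|\ell|}\le2\sqrt H$.

If $\lambda_\ell H\le1/4$, then $q_0\le\sqrt\nu\le q_1/2$. Use three groups as in Step 2. Group 0 never signals, group 1 signals when $Y=\ell$, and group 2 signals on an independent coin of probability $\lambda_\ell$. The group averages $\hat m_0,\hat m_1,\hat m_2$ of $g_\ell$ have expectations
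$$q_0,\qquad q_0+\pi_\ell(q_1-q_0),\qquad q_0+\lambda_\ell(q_1-q_0).$$
Their variances are at most $CH\lambda_\ell q_1^2/M'$, by (S.13). Define
$$\hat\pi_\ell=\lambda_\ell\frac{\hat m_1-\hat m_0}{\hat m_2-\hat m_0},$$
with value zero if the denominator vanishes.

Put $\Delta_\ell=L\sqrt{H\lambda_\ell/M'}$. Outside an event of probability $O(L^{-2})$, all three averages are within $q_1\Delta_\ell$ of their expectations. If $\Delta_\ell\le\lambda_\ell/8$, the denominator is then at least $\lambda_\ell q_1/4$, and $|\hat\pi_\ell-\pi_\ell|\le C\Delta_\ell$. If $\Delta_\ell>\lambda_\ell/8$, truncation gives the same bound.

Chebyshev's inequality for the first kind of level, and a union bound over all levels, now give with probability $1-O(1/L)$

$$\sum_\ell e^{|\ell|}|\hat\pi_\ell-\pi_\ell|\le CL^{5/2}\sqrt{H/M}.\tag{S.14}$$

With Step 1 this yields $V_A\le CL^5H$. Let $\epsilon\downarrow0$. ∎

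**Upper bound in Theorem 3.** Let $A>A^*$. On half of the sites, run the preceding construction with $A^*$ in place of $A$. Then (S.14) holds with $H=e^{C_1\epsilon L}$. We may take $\bar b=\gamma$ if $\gamma<1/2$ and $\bar b=1$ otherwise. Two further groups of size $\asymp M$ estimate $\mu-\Gamma$ within $O_P(M^{-1/2})$, as in Step 1. We improve the estimate of $\Gamma$ by letting each remaining site handle about $\sqrt L$ levels.

From now on $a=2A-1$ and $d=A-1-7\epsilon$ refer to the given $A$. Choose $\eta\in(0,0.1)$ such that
$$\sqrt t+\sqrt{(1-t)_+}+8\eta\le a\qquad(0\le t\le\bar b+\eta).$$
Then choose $\epsilon$ with $\max(24,2C_1)\epsilon\le\eta^2$.

Put $\Lambda=\lfloor\eta\rho\rfloor$. Partition the levels into $O(\sqrt L)$ bins $I_j$, each of a single sign $\varsigma_j$, with $\ell_j<|\ell|\le\ell_j+\Lambda$ on $I_j$ for some $\ell_j\ge0$. Put $t_j=2\ell_j/L$ and $\tilde u_j=\sqrt{t_j}+5\eta$. A group of $\asymp M/\sqrt L$ sites reports

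$$\tilde T_j=R-d\rho+(\tilde u_j\rho+|Y|-\ell_j)1\{Y\in I_j\}.$$

Outside the event in (S.11), failure requires both $Y\in I_j$ and $R-\mu>\{\sqrt{(1-t_j)_+}+\eta\}\rho$. By independence, (S.12) and (S.6), this has probability $o(\delta)$. So $\tilde T_j$ is valid.

Define $\tilde g_j(t)=e^{\ell_j+z}1\{|z|\le3\Lambda\}$, where $z=t-\theta+(d-\tilde u_j)\rho$. Put $Z=R-\theta$ and $\psi=e^Z1\{|Z|\le2\Lambda\}$. Then

$$\tilde g_j(\tilde T_j)=\begin{cases}e^{|\ell|}(\psi+r_\ell),&Y=\ell\in I_j,\\ \chi_j,&Y\notin I_j,\end{cases}$$

where $r_\ell$ and $\chi_j$ are known functions of $Z$ satisfying
$$0\le r_\ell\le e^{3\Lambda}1\{|Z|>2\Lambda\},\qquad0\le\chi_j\le e^{\ell_j+3\Lambda}1\{Z\ge\tilde u_j\rho-3\Lambda\}.$$
Applying (S.6) at $1.5\eta$ and at $\sqrt{t_j}+1.5\eta$ shows that $Er_\ell^2$ and $E\chi_j^2$ are at most $e^{-\eta^2L}$. Lemma 4 also gives $E\psi\ge c$ and $E\psi^2\le C$. Independence of $Y$ and $Z$ yields the identity

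$$\Gamma\,E\psi=\sum_j\varsigma_j\Big\{E\tilde g_j(\tilde T_j)-E\chi_j-\sum_{\ell\in I_j}\pi_\ell e^{|\ell|}E(r_\ell-e^{-|\ell|}\chi_j)\Big\}.$$

Estimate $E\tilde g_j(\tilde T_j)$ by its group average and $\pi_\ell$ by $\hat\pi_\ell$. Estimate all expectations of functions of $Z$ from one group of $\asymp M$ sites reporting $R$. There are three sources of error.

1. By (S.12), the averages of the $\tilde g_j$ have total variance at most
$$\frac{C\sqrt L}M\Big(\sum_jE\chi_j^2+\sum_\ell\pi_\ell e^{2|\ell|}\Big)\le\frac{C\sqrt L}M .$$
2. By (S.14), replacing $\pi_\ell$ with $\hat\pi_\ell$ costs at most $CL^{5/2}e^{(C_1\epsilon-\eta^2)L/2}M^{-1/2}=o(M^{-1/2})$.
3. The averages of functions of $Z$ contribute $O_P(M^{-1/2})$. This follows from the second-moment bounds above, together with $\sum_\ell\hat\pi_\ell e^{|\ell|}\le C$, $|\Gamma|\le C$ and $E\psi\ge c$.

The total error is $O_P(L^{1/4}M^{-1/2})$, so $V_A\lesssim\sqrt L$. ∎

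### S4. Proof of Corollary 1

For the lower bounds, fix the slopes and put $X_i=y_i-\boldsymbol x_{i,-1}^\top\boldsymbol\beta^*_{-1}$. The covariates are independent of the $X_i$ and act as private randomness, so Section S1 applies.

For the upper bounds, each site computes two independent slope estimates as in (C3), leaving $n'=n-2\lceil\epsilon n\rceil$ observations. It forms residuals in blocks 0 and 1 with the first estimate, and in block 2 with the second.

For the analysis, replace any slope estimate violating the bound in (C3) by the true slopes. This changes each report with probability $o(\delta)$, and changes some report with probability at most $2M\delta^{\gamma+2}=o(1)$. Given the slope estimates, the residuals in each block are i.i.d. with mean $\beta_1^*$ and variance at most $(1+\epsilon)\sigma^2$.

The bounds for $R,S,B,D$ and the sample means thus hold conditionally, and hence unconditionally, with $n'$ and $(1+\epsilon)\sigma^2$ in place of $n$ and $\sigma^2$. Moreover, $(R,S)$ remains independent of $(B,D)$. Section S3 uses only these properties, and its reports fail with probability $o(\delta)$. It therefore applies with $A$ replaced by $A\{1-O(\epsilon)\}$. Continuity of $\kappa$ in $A$, and the strict inequalities $A>1$ and $A>A^*$ where they are needed, complete the proof. ∎
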